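\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\def\p{{\bf p}}\def\q{{\bf q}}\def\m{{\bf m}}
\def\X{{\cal X}}\def\Y{{\cal Y}}\def\F{{\cal F}}\def\U{{\cal U}}
\def\R{{\mathbb R}}\def\E{{\mathbb E}}\def\hE{\hat{\mathbb E}}
\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\Cov}{Cov}\DeclareMathOperator{\sign}{sign}
\newcommand{\step}[1]{\medskip\noindent\underline{\textbf{\emph{#1}}}\par\nobreak\smallskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{The number of decoupled functionals needed in fully lifted comparisons\\ of bilinearly indexed random processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}
Stojnic's fully lifted interpolation connects the Gaussian process $y^TGx$ to two linearly indexed processes, but its derivative has no definite sign. We study the upper bounds that follow from the decoupled functionals and hold for all finite sets of unit vectors. For one decoupled end, with ordered exponents and unit total variances, we find the optimal additive constant at every level of lifting. The resulting bound never improves on partial lifting.

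The main result concerns the expected maximum of $y^TGx$ and $K$ functionals. These may have any levels and temperatures and nonnegative exponents in any order, and their limiting values may be combined in any way. For an explicit sequence of sets, the best bound obtainable from $K$ functionals has relative error $\Theta(1/\log^2K)$. Accuracy $\epsilon$ on these sets therefore takes $\exp(\Theta(\epsilon^{-1/2}))$ functionals. For the quadratic form on the same sets, Guerra's bound reaches any accuracy with one.

\vspace*{0.15in}\noindent{\bf Index Terms: Random processes; comparison principles; lifting; lower bounds.}

\section{Introduction}

The comparison principles of Slepian \cite{Slep62} and Gordon \cite{Gor85} bound a complicated Gaussian process by a simpler one. Guerra \cite{Gue03} found a hierarchy of such bounds for quadratic forms, and Talagrand \cite{Tal06} proved that it is asymptotically exact on the cube. Each member of Guerra's hierarchy is a valid bound by itself. To certify an upper bound of any accuracy, one evaluates a single, well chosen functional of a linear process.

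For bilinear forms, Stojnic proved a one-parameter family of \emph{partially lifted} comparisons \cite{Sto16}. He then introduced the \emph{fully lifted} interpolation, with any number $r$ of levels, and computed its derivative \cite{Sto23}. The derivative contains products of two overlap deviations, which can have either sign. The sequels \cite{Sto23b,Sto23c} work with stationary points, under additional assumptions. In the spin glass literature, Mourrat \cite{Mou21,Mou23} showed that several natural variational formulas fail for the bipartite model, and bounded its free energy by the solution of a Hamilton--Jacobi equation. The limiting free energies of broad classes of non-convex models have now been identified \cite{CIM26,CM26a,BM26,CHI26,CM26b,CCM26}. The upper bounds in these works draw on an infinite family of decoupled functionals. To our knowledge, it was not known whether a more economical comparison, of Guerra's kind, could replace them.

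We show that for arbitrary index sets it cannot, and we find how many functionals are needed. All sets below are finite sets of unit vectors.
\begin{itemize}
\item \emph{One decoupled end} (Theorem \ref{thm:1}). For ordered exponents and unit total variances, we compute the supremum over all sets of the difference between the two ends of the interpolation of \cite{Sto23}. This covers every level and both the max and minmax forms. The best bound with a set-independent constant is never better than that of \cite{Sto16}.
\item \emph{$K$ functionals, upper bound} (Theorem \ref{thm:2}). For the max form and exponents at most $\kappa$, there is a fixed list of $K$ comparisons of which at least one always holds, up to $O(\kappa/\log^2K)$ and a finite size term.
\item \emph{$K$ functionals, lower bound} (Theorem \ref{thm:3}, the main result). There is an explicit sequence of sets for which the whole hierarchy certifies the exact limit of the expected maximum. Yet the limiting values of any $K$ functionals with nonnegative exponents, however combined, leave a relative error of at least a constant times $1/\log^2K$. This order is attained.
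\end{itemize}

The lower bound starts from two equal collections of simplices of graded sizes. We redistribute the simplices between the two index sets in a fine random pattern of mesh $\delta$. Every such pattern raises the bilinear maximum by order $\delta^2$, while a given functional detects the change only with probability $e^{-\Omega(1/\delta)}$.

Several ingredients come from earlier work. Products of simplices give nonhierarchical random energy models \cite{BK06,GT17}, whose block ordering we use. Hiding an instance from finitely many evaluations is the standard adversary method \cite{TWW88}, and the exponent $1/2$ is that of Bronshtein's entropy estimate \cite{Bro76}. Theorem \ref{thm:2} is a finite, dimension-free version of the bounds in \cite{Mou21,Mou23,CM26b,CCM26}. Its proof uses Mourrat's contact point method and the adaptive choice of direction of \cite{BM19,CCM26}. We include it to show that the lower bound is sharp.

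Sections \ref{sec:one}, \ref{sec:upper} and \ref{sec:lower} derive the three results in this order, and each ends with its theorem. Section \ref{sec:ex} gives examples.

\section{A bilinear comparison form -- one decoupled end}\label{sec:one}

Let $\X\subset\R^n$ and $\Y\subset\R^m$ be nonempty finite sets of unit vectors. The matrix $G\in\R^{m\times n}$ and the vector $g$ have i.i.d.\ standard normal entries. The letter $C$ denotes absolute constants.

We recall the objects of \cite{Sto23}. Fix $\beta>0$, $s\ne0$, exponents $\m_1,\dots,\m_r>0$ with $\m_0=1$ and $\m_{r+1}=0$, and nonincreasing vectors $\p,\q$ with $\p_0,\q_0>0$ and $\p_{r+1}=\q_{r+1}=0$. For $1\le k\le r+1$, let $\U_k=(u^{(4,k)},u^{(2,k)},h^{(k)})\in\R\times\R^m\times\R^n$ have independent centered normal entries, with respective variances $\p_{k-1}\q_{k-1}-\p_k\q_k$, $\p_{k-1}-\p_k$ and $\q_{k-1}-\q_k$. Set
\begin{gather*}
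H_t(x,y)=\sqrt t\Big(y^TGx+\sum_ku^{(4,k)}\Big)+\sqrt{1-t}\sum_k\big(y^Tu^{(2,k)}+x^Th^{(k)}\big),\\
\zeta_0=\sum_{x\in\X}\Big(\sum_{y\in\Y}e^{\beta H_t(x,y)}\Big)^s,\qquad
\zeta_k=\E_{\U_k}\zeta_{k-1}^{\m_k/\m_{k-1}},\qquad
\psi(t)=\frac{\E\log\zeta_r}{\beta|s|\sqrt n\,\m_r}.
\end{gather*}
The coupled end satisfies
\begin{equation}\label{eq:end1}
\sqrt n\,\psi(1)=F_{\beta,s}+\frac{\beta|s|}2\sum_{k=1}^r\m_k(\p_{k-1}\q_{k-1}-\p_k\q_k),\qquad
F_{\beta,s}=\frac1{\beta|s|}\E\log\sum_x\Big(\sum_ye^{\beta y^TGx}\Big)^s.
\end{equation}
We write $F_\beta(\X,\Y)=F_{\beta,1}$ and $F_\infty(\X,\Y)=\E\max_{x,y}y^TGx$.

\subsection{Handling the decoupled end}

Let $f_{\X,\beta}(h)=\beta^{-1}\log\sum_xe^{\beta h^Tx}$ and $f_{\X,\infty}(h)=\max_xh^Tx$. These functions decrease with $\beta$. For a $1$-Lipschitz function $f$ and $v,c\ge0$, set
\[
T_{v,c}f(h)=c^{-1}\log\E e^{cf(h+\sqrt vg)},\qquad T_{v,0}f(h)=\E f(h+\sqrt vg).
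\]
These operators are monotone in $f$ and in $c$. They preserve the Lipschitz bound and satisfy $T_{v,c}T_{v',c}=T_{v+v',c}$.

A \emph{profile} is a step function $c:[0,V]\to[0,\infty)$ with $V>0$. If it takes the values $c_1,\dots,c_r$ on intervals of lengths $v_1,\dots,v_r$, listed from right to left, put
\[
D_cf=T_{v_r,c_r}\cdots T_{v_1,c_1}f(0).
\]
This is additive over functions of disjoint groups of coordinates. A profile is \emph{ordered} if $V=1$ and $c$ is nondecreasing. A \emph{scheme} is a pair $\pi=(\beta,c)$ of an inverse temperature $\beta\in(0,\infty]$ and a profile. Its \emph{decoupled functional} is $D_\pi(\X)=D_cf_{\X,\beta}$, which increases with $\X$. We write $L\pi=(L\beta,Lc)$.

If $c$ equals $\beta|s|\m_k$ on $[\q_k,\q_{k-1})$ and $c'$ equals $\beta|s|\m_k$ on $[\p_k,\p_{k-1})$, then
\begin{equation}\label{eq:end0}
\sqrt n\,\psi(0)=D_cf_{\X,\beta|s|}+D_{c'}\big(\sign(s)f_{\Y,\beta}\big).
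\end{equation}
So for $s>0$, every value of $\psi(0)$ is given by two decoupled functionals.

For $\sigma\ge0$, define the convex function
\[
A_c(\sigma)=\frac12\max_{0\le z\le V}\Big\{\sigma z+\int_z^Vc\Big\}.
\]
For nondecreasing $c$ it equals $\frac12\int_0^V\max(\sigma,c(z))\,dz$. For bounded nonnegative nondecreasing functions on $[0,1]$, not necessarily step functions, put
\[
B(c,c')=\int_0^1A_c(c'(z))\,dz=\frac12\iint\max(c(z),c'(z'))\,dz\,dz',\qquad
\|c-c'\|_*=\max_z\Big|\int_z^1(c-c')\Big|.
\]
The function $B$ is symmetric, and it is $\frac12$-Lipschitz in each argument for $\|\cdot\|_*$.

\begin{proposition}\label{prop:1}
Let $c,c'$ be profiles on $[0,V]$.
\begin{enumerate}
\item[(a)] If $f$ is $1$-Lipschitz, then $D_cf-D_{c'}f\le\frac12\max_z\int_z^V(c-c')$.
\item[(b)] Let $f(h)=b^{-1}\log\sum_i\alpha_ie^{bh^Tx_i}$, with $b,\alpha_i>0$ and $\|x_i\|_2^2=\lambda\le1$. Then $D_cf\le f(0)+\lambda A_c(b)$.
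\item[(c)] For each scheme $\pi$ there is $C_\pi$ such that $D_{L\pi}(\X\cup\X')\le\max\{D_{L\pi}(\X),D_{L\pi}(\X')\}+C_\pi$ for all $L\ge1$ and all $\X,\X'$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) We use Guerra's formula for the derivative in the profile \cite{Gue03}. After mollifying, assume that $f$ has bounded derivatives of all positive orders. Let $c_\theta=c'+\theta(c-c')$, and let $f^\theta(z,\cdot)$ be the result of applying the levels of $c_\theta$ that lie in $[z,V]$. Then
\[
\partial_zf^\theta+\tfrac12\Delta f^\theta+\tfrac12c_\theta\|\nabla f^\theta\|_2^2=0.
\]
Let $dh_z=c_\theta\nabla f^\theta(z,h_z)\,dz+dW_z$ with $h_0=0$ and $W$ a Brownian motion. By It\^o's formula, $\nabla f^\theta(z,h_z)$ is a martingale and
\[
\partial_\theta f^\theta(0,0)=\frac12\int_0^V(c-c')(z)\,\E\|\nabla f^\theta(z,h_z)\|_2^2\,dz.
\]
The last expectation is nondecreasing in $z$ and lies in $[0,1]$. It is therefore a mixture of indicators of intervals $[z,V]$, and (a) follows.

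(b) For a constant $c\ge b$, Minkowski's inequality in $L^{c/b}$ gives $T_{v,c}f\le f+\lambda vc/2$. By monotonicity in $c$, we get $T_{v,c}f\le f+\lambda v\max(b,c)/2$ for all $c\ge0$. This proves (b) for nondecreasing profiles. In general, let $z\mapsto\int_z^V\bar c$ be the least concave majorant of $z\mapsto\int_z^Vc$. Then $\bar c$ is a nondecreasing profile, $A_{\bar c}=A_c$, and $D_cf\le D_{\bar c}f$ by (a).

(c) Initially, $f_{\X\cup\X',L\beta}$ exceeds $\max(f_{\X,L\beta},f_{\X',L\beta})$ by at most $\log2/(L\beta)$. At each level, $T_{v,Lc}\max(f,f')$ exceeds $\max(T_{v,Lc}f,T_{v,Lc}f')$ by at most $\log2/(Lc)$ if $c>0$. If $c=0$, the excess is at most $\sqrt{2v}$, by the Gaussian Poincar\'e inequality.
\end{proof}

\subsection{Handling the derivative}

For the rest of this section, assume that
\begin{equation}\label{eq:ord}
\p_0=\q_0=1,\qquad 1\ge\m_1\ge\dots\ge\m_r>0.
\end{equation}
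Put $\mu_k=\m_{k-1}-\m_k$. Let $\hE$ refer to the following law. The variables $G$ and $\U_{r+1}$ keep their distributions. For $k=r,\dots,1$, the variable $\U_k$ is reweighted by $\zeta_{k-1}^{\m_k/\m_{k-1}}/\zeta_k$. Finally, $(x,y)$ is drawn with probability $e^{\beta H_t(x,y)}(\sum_{y'}e^{\beta H_t(x,y')})^{s-1}/\zeta_0$. With $\F_k=\sigma(G,\U_{r+1},\dots,\U_k)$, set
\begin{equation}\label{eq:abd}
a_k=\hE\big\|\hE[x|\F_k]\big\|_2^2,\qquad b_k=\hE\big\|\hE[y|\F_k]\big\|_2^2,\qquad d_k=\hE\big\|\hE[yx^T|\F_k]\big\|_F^2.
\end{equation}
These are the means of $x^Tx'$, of $y^Ty'$ and of their product, where $(x',y')$ is a conditionally independent copy of $(x,y)$ given $\F_k$. In this notation, \cite[Theorem 1]{Sto23} states that
\begin{equation}\label{eq:der}
\sqrt n\,\psi'(t)=\frac{\beta|s|}2\sum_{k=1}^{r+1}\mu_k\big(\q_{k-1}a_k+\p_{k-1}b_k-d_k-\p_{k-1}\q_{k-1}\big).
\end{equation}
(That paper takes $|\X|=|\Y|$. Repeating all points of a set equally often only adds a constant to $\psi$.)

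The sequences $a_k$ and $b_k$ are nonincreasing and lie in $[0,1]$. Since $d_k\ge0$ and $(1-x^Tx')(1-y^Ty')\ge0$, we also have
\begin{equation}\label{eq:fre}
d_k\ge\max(0,a_k+b_k-1).
\end{equation}
The monotone polygonal path from $(1,1)$ through the points $(a_k,b_k)$ to $(0,0)$ meets the antidiagonal at a point $(\theta,1-\theta)$. For each $k$, either $a_k\le\theta$ and $b_k\le1-\theta$, or both inequalities are reversed. In both cases, \eqref{eq:fre} bounds the $k$-th bracket in \eqref{eq:der} by $\theta\q_{k-1}+(1-\theta)\p_{k-1}-\p_{k-1}\q_{k-1}$. Hence
\begin{equation}\label{eq:Delta}
\sqrt n\,\psi'(t)\le\frac{\beta|s|}2\Delta,\qquad
\Delta=\max\Big\{\sum_{k=1}^{r+1}\mu_k\q_{k-1}(1-\p_{k-1}),\ \sum_{k=1}^{r+1}\mu_k\p_{k-1}(1-\q_{k-1})\Big\}.
\end{equation}

\subsection{Handling the extremal sets}

Summation by parts gives, for $z_0=1$ and $z_{r+1}=0$,
\begin{equation}\label{eq:sbp}
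\sum_{k=1}^r\m_k(z_{k-1}-z_k)=1-\sum_{k=1}^{r+1}\mu_kz_{k-1}.
\end{equation}
Let $\X$ be one point, let $\Y=\{e_1,\dots,e_l\}$ be orthonormal, and put $f=\sign(s)f_{\Y,\beta}$. Then $F_{\beta,s}=\E f(g)$, and the first term in \eqref{eq:end0} is $\frac12\int c$. The second term lies between $\E f(g)$ and $T_{1,\beta|s|}f(0)$.

As $l\to\infty$, the average $l^{-1}\sum_je^{\beta g_j}$ tends to $e^{\beta^2/2}$. By Jensen's inequality, each of its real moments stays bounded. Thus $T_{1,\beta|s|}f(0)-\E f(g)\to0$. By \eqref{eq:end1}, \eqref{eq:end0} and \eqref{eq:sbp}, the difference $\sqrt n(\psi(1)-\psi(0))$ tends to $\beta|s|/2$ times the first sum in \eqref{eq:Delta}. Taking $\Y$ to be one point and $\X$ orthonormal gives the second sum in the same way.

\subsection{Putting the pieces together}

\begin{theorem}\label{thm:1}
Let $r\ge1$, $\beta>0$ and $s\ne0$, and assume \eqref{eq:ord}. Over all finite sets of unit vectors, in all dimensions,
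\[
\sup_{\X,\Y}\sqrt n\,\big(\psi(1)-\psi(0)\big)=\frac{\beta|s|}2\Delta.
\]
In particular, $\psi(1)\le\psi(0)$ holds for all such sets if and only if $\p_{k-1}=\q_{k-1}\in\{0,1\}$ whenever $\m_{k-1}>\m_k$. The optimal constant gives the bound
\begin{equation}\label{eq:best}
F_{\beta,s}\le\sqrt n\,\psi(0)-\frac{\beta|s|}2\m_*,\qquad
\m_*=\min\Big\{\sum_k\m_k(\p_{k-1}-\p_k),\ \sum_k\m_k(\q_{k-1}-\q_k)\Big\}.
\end{equation}
For every $\X,\Y$, the right side of \eqref{eq:best} is at least the partially lifted bound, that is, its value for $r=1$, $\p_1=\q_1=0$ and $\m_1=\m_*$ (a limit if $\m_*=0$).
\end{theorem}
\begin{proof}
The supremum was computed above, and \eqref{eq:best} follows from \eqref{eq:end1} and \eqref{eq:sbp}. The profiles $c,c'$ in \eqref{eq:end0} are nondecreasing and have means at least $\beta|s|\m_*$. By Proposition \ref{prop:1}(a), replacing both by the constant $\beta|s|\m_*$ does not increase \eqref{eq:end0}.
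\end{proof}

\section{A comparison with $K$ decoupled functionals}\label{sec:upper}

We now take $s=1$. Under \eqref{eq:ord}, the inequality $\psi(1)\le\psi(0)$ reads
\[
F_\beta(\X,\Y)\le D_{(\beta,c)}(\X)+D_{(\beta,c')}(\Y)-B(c,c').
\]
We first show that for each $c$ it nearly holds for some $c'$, which depends on the sets.

Let $1\le\kappa\le\beta<\infty$, and let $c$ be an ordered profile with values in $[0,\kappa]$. Put $w=w(\Y)=\E\max_yg^Ty$ and
\[
\Lambda=\kappa+w,\qquad r=\lceil\kappa^{1/5}\rceil+1,\qquad\delta=\kappa/r,\qquad\varepsilon=r^{-3}.
\]
Define $c_0=\beta$, $c_k=(r+1-k)\delta$ for $1\le k\le r$, and $c_{r+1}=\delta$. Round $c$ up to the values $c_1,\dots,c_r$. This changes $D_{(\beta,c)}(\X)$ and $B(c,\cdot)$ by at most $\delta/2$ each. Let $\nu_k$ be the length of $\{c=c_k\}$, and let $Q_j=\sum_{k\ge j}\nu_k$.

\subsection{Computing the derivatives}

For $\omega=(M,h,u)\in\R^{m\times n}\times\R^n\times\R^m$, let
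\[
f_1(\omega)=\beta^{-1}\log\sum_{x,y}e^{\beta(y^TMx+h^Tx+u^Ty)},\qquad
f_{k+1}(\omega)=c_k^{-1}\log\E e^{c_kf_k(\omega+\xi_k)}\quad(1\le k\le r+1).
\]
For $k\le r$, the step $\xi_k$ adds independent normal entries of variance $(1-t)\nu_k$ to $h$ and of variance $v_k$ to $u$. The step $\xi_{r+1}$ adds $\sqrt t\,G$ to $M$. Set $\Phi(t,v)=f_{r+2}(0)$. It is continuously differentiable in the variances, including at zero.

In this section, $\hE$ refers to the chain that starts at $\omega_{r+2}=0$ and moves from $\omega_{k+1}$ to $\omega_k$ by the step $\xi_k$, reweighted by $e^{c_k(f_k(\omega_k)-f_{k+1}(\omega_{k+1}))}$. At the end, $(x,y)$ is drawn from the Gibbs measure at $\omega_1$. Let $\F_k=\sigma(\omega_k,\dots,\omega_{r+2})$, $y_k=\hE[y|\F_k]$ and $y_0=y$. Define $a_k,b_k,d_k$ by \eqref{eq:abd}. They are again monotone as before and satisfy \eqref{eq:fre}. Each $f_k$ is evaluated at $\omega_k$.

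For a parameter on which $f_k$ depends and $\xi_k$ does not, differentiation gives
\begin{equation}\label{eq:rule}
\partial f_{k+1}=\hE[\partial f_k|\F_{k+1}],\qquad
\partial^2f_{k+1}=\hE[\partial^2f_k|\F_{k+1}]+c_k\Var(\partial f_k|\F_{k+1}).
\end{equation}
Therefore $\nabla_uf_k=y_k$ and, as in \cite[Lemma 3.1]{BM26},
\begin{equation}\label{eq:hess}
\nabla_u^2f_k=\sum_{j=0}^{k-1}c_j\hE\big[(y_j-y_{j+1})(y_j-y_{j+1})^T\big|\F_k\big]\succeq c_k\Cov(y|\F_k).
\end{equation}
The heat equation gives $\partial_{v_k}f_{k+1}=\frac12\hE[\Delta_uf_k+c_k\|y_k\|_2^2\,|\,\F_{k+1}]$. Taking the trace in \eqref{eq:hess}, we obtain for $i>k$
\begin{equation}\label{eq:dv}
\partial_{v_k}f_i=\frac12\Big(\beta-\sum_{j=1}^k(c_{j-1}-c_j)\hE\big[\|y_j\|_2^2\big|\F_i\big]\Big).
\end{equation}
The same formula holds for the variances of $h$ and $M$, with $x$ and $yx^T$ in place of $y$. Note also that
\[
A_c(c_k)=\frac12\Big(\beta-\sum_{j=1}^k(c_{j-1}-c_j)Q_j\Big).
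\]

We need one crude estimate. Adding $u'$ to $u$ raises $f_k$ by at most $f_{\Y,\infty}(u')$. By Gaussian concentration,
\begin{equation}\label{eq:crude}
\text{increasing $v_k$ by $z$ raises each $f_i$, $i>k$, by at most }\sqrt z\,w+\kappa z/2.
\end{equation}

\subsection{Handling the contact point}

For $\eta>0$, let $(t,v)$ maximize
\[
W(t,v)=\Phi(t,v)-\sum_{k=1}^rv_kA_c(c_k)-\eta t+\kappa\sqrt\varepsilon\sum_{k=1}^r\sqrt{v_k}
\]
over the compact set $0\le t\le1$, $v\ge0$, $\sum_kv_k=1-t+r\varepsilon$.

Some $v_i$ is at least $\varepsilon$. By \eqref{eq:dv}, the derivatives of $\Phi-\sum_jv_jA_c(c_j)$ in $v_i$ and in $v_k$ differ by at most $\kappa/2$. Moving variance from level $i$ to level $k$ cannot increase $W$, so $\kappa\sqrt\varepsilon/(2\sqrt{v_k})\le\kappa$. Hence $\varepsilon/4\le v_k\le2$ for all $k$.

Suppose that $t>0$. Let $\bar\nu$ be the probability vector whose tails $P_j=\sum_{k\ge j}\bar\nu_k$ are $P_1=1$ and $P_j=a_j$ for $2\le j\le r$. The direction $(-1,\bar\nu)$ is admissible, and the square root term increases along it. Thus
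\[
\eta+\frac12\sum_{j=1}^r(c_{j-1}-c_j)\big(d_j-Q_ja_j+P_j(Q_j-b_j)\big)\le0.
\]
The term $j=1$ is nonnegative by \eqref{eq:fre}. For $j\ge2$, the bracket is $d_j-a_jb_j$, the covariance of $x^Tx'$ and $y^Ty'$ for copies that are conditionally independent given $\F_j$. Writing $V_j=\Var(y^Ty')$ for such copies, we get
\begin{equation}\label{eq:eta}
\eta\le\frac\delta2\sum_{j=2}^r\sqrt{V_j}.
\end{equation}
With $Z_j=\hE[\|y_j\|_2^2|\F_{j+1}]$, we split
\[
V_j=\hE\Var(y^Ty'|\F_j)+\hE\Var(\|y_j\|_2^2|\F_{j+1})+\Var Z_j=V_{j,1}+V_{j,2}+V_{j,3}.
\]

\step{Bounding $V_{j,1}$}
Let $\Sigma=\Cov(y|\F_j)$. Then $\Var(y^Ty'|\F_j)=\|\Sigma\|_F^2+2y_j^T\Sigma y_j\le2\|\Sigma\|_{\rm op}$, and
\[
\Sigma=\hE[\Cov(y|\F_{j-1})|\F_j]+\Cov(y_{j-1}|\F_j).
\]
Given $\F_{k+1}$, the $u$-increment $u'$ of step $k$ has a density proportional to $\exp(c_kf_k-\|u'\|_2^2/(2v_k))$, jointly with the Gaussian $h$-increment. The expected Hessian in $u'$ of minus its logarithm is the covariance of the score, so it is positive semidefinite. Hence $c_k\hE[\nabla_u^2f_k|\F_{k+1}]\preceq I/v_k$. By \eqref{eq:hess} with $k=j-1$, the first part of $\Sigma$ is at most $4I/(\delta^2\varepsilon)$. The second part has expected trace $b_{j-1}-b_j$. So
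\[
V_{j,1}\le8\delta^{-2}\varepsilon^{-1}+2(b_{j-1}-b_j).
\]

\step{Bounding $V_{j,2}$}
We have $V_{j,2}\le\hE(\|y_j\|_2^2-\|y_{j+1}\|_2^2)^2\le4\hE\|y_j-y_{j+1}\|_2^2=4(b_j-b_{j+1})$.

\step{Bounding $V_{j,3}$}
Replace $(v_{j-1},v_j)$ by $(v_{j-1}+z,v_j-z)$ and differentiate at $z=0$. Formula \eqref{eq:dv} gives $\partial_zf_{j+1}=\delta Z_j/2$. All exponents are at least $\delta$, so \eqref{eq:rule} gives
\[
\partial_z^2\Phi\ge\hE\,\partial_z^2f_{j+1}+\frac{\delta^3}4\Var Z_j.
\]
The function $f_{j+1}$ is convex in $(\sqrt{v_{j-1}},\sqrt{v_j})$. Comparing its derivative in either variable with an increment of length one, and using \eqref{eq:crude}, bounds that derivative above by $2\Lambda$. The second $z$-derivative of each square root lies in $[-2\varepsilon^{-3/2},0]$. Hence $\partial_z^2f_{j+1}\ge-8\Lambda\varepsilon^{-3/2}$. Maximality of $W$ gives $\partial_z^2\Phi\le4\kappa/\varepsilon$. Together these yield
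\[
V_{j,3}\le48\Lambda\varepsilon^{-3/2}\delta^{-3}.
\]

\subsection{Putting the pieces together}

Since $r\le3\kappa^{1/5}$, both $\delta^{-2}\varepsilon^{-1}$ and $\Lambda\varepsilon^{-3/2}\delta^{-3}$ are at most $C\Lambda/(\kappa r)$. The differences of the $b_j$ telescope, so $\sum_jV_j\le C\Lambda/\kappa$. By \eqref{eq:eta} and Cauchy--Schwarz, $\eta\le C\Lambda r^{-1/2}$. We choose $\eta$ to be a larger absolute multiple of $\Lambda r^{-1/2}$. The maximum of $W$ is then attained at $t=0$.

Jensen's inequality gives $W(1,(\varepsilon,\dots,\varepsilon))\ge F_\beta(\X,\Y)-\eta-\kappa r\varepsilon/2$. At the maximizer $(0,v)$, let $c'$ be the ordered profile equal to $c_k$ on an interval of length $v_k/(1+r\varepsilon)$. By \eqref{eq:crude},
\[
\Phi(0,v)\le D_{(\beta,c)}(\X)+D_{(\beta,c')}(\Y)+r\sqrt\varepsilon\,w+\kappa r\varepsilon/2.
\]
Also, $\sum_kv_kA_c(c_k)\ge B(c,c')$, and the square root term of $W$ is at most $2\kappa/r$. Including the rounding error, we obtain for the original $c$
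\begin{equation}\label{eq:exists}
F_\beta(\X,\Y)\le D_{(\beta,c)}(\X)+D_{(\beta,c')}(\Y)-B(c,c')+C\Lambda\kappa^{-1/10}.
\end{equation}

Bronshtein's theorem \cite{Bro76} says that, for $\epsilon\le1$, the concave $1$-Lipschitz functions $[0,1]\to[0,1]$ have an $\epsilon$-net in the supremum norm with at most $\exp(C\epsilon^{-1/2})$ elements. Apply it to the functions $z\mapsto\int_z^1c$. For each $K\ge2$, we get ordered profiles $c^1,\dots,c^K$ with values in $[0,1]$ such that
\begin{equation}\label{eq:net}
\min_i\|c-c^i\|_*\le C/\log^2K\quad\text{for every nondecreasing }c:[0,1]\to[0,1].
\end{equation}

\begin{theorem}\label{thm:2}
Let $K\ge2$ and $c^1,\dots,c^K$ be as in \eqref{eq:net}. Let $1\le\kappa<\infty$ and $\beta\in[\kappa,\infty]$, and let $c$ be an ordered profile with values in $[0,\kappa]$. For all finite sets $\X,\Y$ of unit vectors,
\[
F_\beta(\X,\Y)\le\max_{i\le K}\Big\{D_{(\beta,c)}(\X)+D_{(\beta,\kappa c^i)}(\Y)-B(c,\kappa c^i)\Big\}+\frac{C\kappa}{\log^2K}+\frac{C(\kappa+w(\Y))}{\kappa^{1/10}}.
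\]
\end{theorem}
\begin{proof}
In \eqref{eq:exists}, replace $c'$ by the nearest $\kappa c^i$ and use Proposition \ref{prop:1}(a). The constants do not depend on $\beta$, so the case $\beta=\infty$ follows by taking a limit.
\end{proof}

\section{A lower bound for any $K$ decoupled functionals}\label{sec:lower}

For an integer $L\ge3$, consider the set
\begin{equation}\label{eq:cross}
\X_L=\Big\{L^{-1/2}(e_{i_1},\dots,e_{i_L}):\ i_1,\dots,i_L\ge1,\ \ \sum_{j=1}^L\frac{\log i_j}j\le\frac L6\Big\}.
\end{equation}
Each of its $L$ blocks lies in $\R^{N_L}$, where $N_L=\lfloor e^{L^2/6}\rfloor$.

Let $\Pi$ be a finite list of schemes, not depending on $L$. Call sequences $\X'_L,\Y'_L$ of finite sets of unit vectors \emph{consistent with} $\Pi$ if
\[
D_{L\pi}(\X'_L)=D_{L\pi}(\X_L)+o(L)\quad\text{and}\quad D_{L\pi}(\Y'_L)=D_{L\pi}(\X_L)+o(L)\qquad\text{for all }\pi\in\Pi.
\]
Define
\begin{equation}\label{eq:U}
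U(\Pi)=\sup\Big\{\limsup_{L\to\infty}L^{-1}F_\infty(\X'_L,\Y'_L):\ \X'_L,\Y'_L\text{ consistent with }\Pi\Big\}.
\end{equation}
This is the smallest upper bound on the limit of $F_\infty(\X_L,\X_L)/L$ that can be deduced from the limiting values of the listed functionals. No restriction is placed on the form of the deduction. The list may be chosen with full knowledge of $\X_L$, so adaptive choices are included.

We will use the standard estimate $\E\max_{i\le M}g_i=\sqrt{2\log M}+O(1)$.

\subsection{Handling the sets $\X_L$}

Fix a scheme $\pi=(\beta,c)$. Call $\ell>0$ admissible if $\ell\ge1/\beta$, and put
\[
H_\pi(\ell)=\frac\ell6+\int_0^1A_c(\tau/\ell)\,d\tau.
\]
This tends to infinity as $\ell\to\infty$. Since $A_c(\sigma)\ge\sigma V/2$, it also does so as $\ell\to0$. We show that
\begin{equation}\label{eq:base}
\lim_{L\to\infty}L^{-1}D_{L\pi}(\X_L)=\min_{\ell\text{ admissible}}H_\pi(\ell).
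\end{equation}

\step{Determining the upper bound}
On $\X_L$, the quantity $\ell L/6-\sum_j(\ell/j)\log i_j$ is nonnegative. Add it to $h^Tx$ and enlarge $\X_L$ to the full product. Then lower the inverse temperature of block $j$ from $L\beta$ to $j/\ell$. This gives
\[
f_{\X_L,L\beta}(h)\le\frac{\ell L}6+\sum_{j=1}^L\frac\ell j\log\sum_{i\le N_L}\frac1i\exp\Big(\frac{j\,h_{j,i}}{\ell\sqrt L}\Big).
\]
By Proposition \ref{prop:1}(b) with $\lambda=1/L$,
\[
D_{L\pi}(\X_L)\le\frac{\ell L}6+\sum_{j=1}^L\Big(\frac\ell j\log(1+L^2/6)+A_c\Big(\frac j{L\ell}\Big)\Big)=LH_\pi(\ell)+o(L).
\]

\step{Determining the lower bound}
Let $\ell$ be a minimizer in \eqref{eq:base}. Let $z(\tau)$ be a step function that attains the maximum defining $A_c(\tau/\ell)$, and set $S(\tau)=(\tau/\ell)^2z(\tau)/2$. Since $A_c'(\tau/\ell)=z(\tau)/2$ for all but finitely many $\tau$,
\[
\vartheta:=H_\pi'(\ell)=\frac16-\int_0^1\frac{S(\tau)}\tau\,d\tau.
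\]
By minimality, $\vartheta\ge0$, and $\vartheta=0$ unless $\ell=1/\beta$. Thus $\vartheta/\beta=\vartheta\ell$.

Fix $\alpha\in(0,1)$. Put $M_j=\lfloor e^{\alpha LS(j/L)}\rfloor$ for $j<L$ and $M_L=\lfloor e^{\alpha\vartheta L^2}\rfloor$. For large $L$, the product defined by $i_j\le M_j$ is contained in $\X_L$, and its functional is a sum over blocks.

Consider a block $j<L$, and write $\tau=j/L$. Bound its terminal function below by the maximum. On the levels in $[z(\tau),V]$, keep the current maximizing index, which gains $\frac12\int_{z(\tau)}^Vc$. On the other levels, use $T_{v,Lc}\ge T_{v,0}$. Uniformly in $j$, the block contributes at least
\[
\sqrt{2\alpha S(\tau)z(\tau)}+\frac12\int_{z(\tau)}^Vc-o(1)\ge\alpha\Big(A_c(\tau/\ell)+\frac{\ell S(\tau)}\tau\Big)-o(1).
\]
By Jensen's inequality, the last block contributes at least $\log M_L/(L\beta)=\alpha\vartheta\ell L-o(L)$. The total is at least $\alpha LH_\pi(\ell)-o(L)$. Letting $\alpha\to1$ proves \eqref{eq:base}.

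\subsection{Handling the hidden sets}

Let $\rho\in(0,1)$, and let $\xi:[0,1]\to[-1,1]$ be a step function with integral zero. Set
\[
\chi(\tau)=\int_0^\tau\xi,\qquad a_\pm(\tau)=\tau\pm\chi(\tau).
\]
The functions $a_\pm$ are nondecreasing, from $0$ to $1$. Let $\X_L^\pm$ be the product of $L$ blocks $L^{-1/2}\{e_1,\dots,e_{M_j^\pm}\}$, where
\[
M_j^\pm=\big\lfloor e^{(1-\rho)L(\tau_j^\pm)^3/2}\big\rfloor,\qquad\tau_j^\pm=\min\{\tau:a_\pm(\tau)=j/L\}.
\]
We call $\tau_j^\pm$ the label of the block. The empirical distributions of the labels converge to $da_\pm$. Both sets lie in the ambient space of $\X_L$.

\step{Determining the bilinear maximum}
The form $y^TGx$ on $\X_L^+\times\X_L^-$ is $L^{-1}$ times a sum of one entry from each of $L^2$ independent submatrices of $G$. Process the $2L$ blocks in order of increasing label. In each block, choose the index that maximizes its interaction with the indices already chosen on the other side.

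A submatrix is inspected only when the later of its two blocks is processed. A block of $\X_L^\pm$ with label $\tau$ therefore sees i.i.d.\ normal candidates, of variance $L^{-2}(La_\mp(\tau)+O(1))$. Its expected gain is $\sqrt{(1-\rho)\tau^3a_\mp(\tau)}+o(1)$, uniformly in $\tau$. Hence
\begin{equation}\label{eq:greedy}
\liminf_{L\to\infty}\frac{F_\infty(\X_L^+,\X_L^-)}L\ge\sqrt{1-\rho}\;I(\xi),\qquad
I(\xi)=\int_0^1\tau^{3/2}\Big((1+\xi)\sqrt{\tau-\chi}+(1-\xi)\sqrt{\tau+\chi}\Big)d\tau.
\end{equation}
For $\xi=0$ we have $I(0)=2/3$, and $\X_L^\pm\subset\X_L$ for large $L$. Letting $\rho\to0$ gives
\begin{equation}\label{eq:23}
\liminf_{L\to\infty}L^{-1}F_\infty(\X_L,\X_L)\ge2/3.
\end{equation}

We now specify $\xi$. Let $N$ be a large integer, $\delta=1/(8N)$ and $\rho=\delta^2/48$. Set $\xi=0$ on $[0,\frac12]$, and cut $[\frac12,1]$ into $N$ cells of length $4\delta$. On the four quarters of cell $i$, let $\xi$ take the values
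\[
\epsilon_i\cdot(1,-1,-1,1),\qquad\epsilon_i\in\{-1,1\}.
\]
Then $\chi$ vanishes on $[0,\frac12]$ and at the ends of the cells. Also $|\chi|\le\delta$ and $\int\chi^2=\delta^2/6$. Expanding the square roots in \eqref{eq:greedy} and integrating by parts, we find
\[
I(\xi)=\frac23-\frac14\int\chi^2-\int\tau\chi\chi'+O(\delta^3)=\frac23+\frac14\int\chi^2+O(\delta^3)=\frac23+\frac{\delta^2}{24}+O(\delta^3).
\]
So for $N$ above an absolute constant, and for \emph{every} choice of signs,
\begin{equation}\label{eq:gain}
\liminf_{L\to\infty}L^{-1}F_\infty(\X_L^+,\X_L^-)\ge(1-\rho)I(\xi)\ge\frac23+\frac{\delta^2}{48}.
\end{equation}

\step{Determining the decoupled functionals}
Fix a scheme $\pi=(\beta,c)$, and let
\[
\varphi(\tau)=\inf_{0<\sigma\le\beta,\ \sigma<\infty}\Big\{\frac{\tau^3}{2\sigma}+A_c(\sigma)\Big\}.
\]
The choice $\sigma=\tau/\ell$ shows that $\int_0^1\varphi\le H_\pi(\ell)$ for every admissible $\ell$. By \eqref{eq:base},
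\begin{equation}\label{eq:phi}
\int_0^1\varphi\le\lim_{L\to\infty}L^{-1}D_{L\pi}(\X_L).
\end{equation}
For the hidden sets, lower the inverse temperature of each block from $L\beta$ to $L\sigma$, and apply Proposition \ref{prop:1}(b). A block with label $\tau$ then contributes at most $\varphi((1-\rho)^{1/3}\tau)$ to $D_{L\pi}(\X_L^\pm)$.

The key point is that $\varphi$ is smooth uniformly over all schemes. It is convex, because $\tau^3/\sigma$ is jointly convex and $A_c$ is convex. It is also concave as a function of $\tau^3$, being an infimum of affine functions of $\tau^3$. Hence $\varphi$ is continuously differentiable on $(0,\infty)$, the derivative $\varphi'$ is nondecreasing, and $\varphi'(\tau)/\tau^2$ is nonincreasing. Put $J=\varphi'(1)$, which is positive because $\varphi$ is unbounded. Then $\varphi'$ is Lipschitz on $[\frac12,1]$, and
\begin{equation}\label{eq:reg}
\varphi'(\tau)\ge J\tau^2\ \text{ on }(0,1],\qquad0\le\varphi''(\tau)\le\frac{2\varphi'(\tau)}\tau\le4J\ \text{ a.e. on }[\tfrac12,1].
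\end{equation}
The first inequality gives $\varphi((1-\rho)^{1/3}\tau)\le\varphi(\tau)-J\rho\tau^3/3$. Each measure $da_\pm$ gives mass $\frac12$ to $[\frac12,1]$. Therefore
\begin{equation}\label{eq:hid}
\limsup_{L\to\infty}L^{-1}D_{L\pi}(\X_L^\pm)\le\int_0^1\varphi\pm\int_0^1\varphi\xi-\frac{J\rho}{48}.
\end{equation}

Consider the pattern $(1,-1,-1,1)$ on one cell. Its second primitive is nonnegative, vanishes with its derivative at both ends, and has integral $2\delta^3$. Two integrations by parts and \eqref{eq:reg} give
\[
\int_0^1\varphi\xi=\sum_{i=1}^N\epsilon_i\gamma_i,\qquad0\le\gamma_i\le8J\delta^3,
\]
where the $\gamma_i$ do not depend on the signs. For independent uniform signs, Hoeffding's inequality yields
\begin{equation}\label{eq:hoef}
{\mathbb P}\Big(\Big|\int_0^1\varphi\xi\Big|>\frac{J\rho}{48}\Big)\le2\exp\Big(-\frac{(\rho/48)^2}{128N\delta^6}\Big)=2\exp\Big(-\frac N{2\cdot48^4}\Big).
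\end{equation}
The factor $J$ has cancelled, so this bound is the same for every scheme.

\subsection{Putting everything together}

\begin{theorem}\label{thm:3}
Let $\X_L$ and $U$ be given by \eqref{eq:cross} and \eqref{eq:U}. Then $F_\infty(\X_L,\X_L)/L\to2/3$. There are absolute constants $C_1,C_2>0$ such that, for every $K\ge2$,
\[
\frac23+\frac{C_1}{\log^2K}\ \le\ \inf_{|\Pi|\le K}U(\Pi)\ \le\ \frac23+\frac{C_2}{\log^2K}.
\]
The infimum is over lists of schemes with any numbers of levels, any variances, any inverse temperatures in $(0,\infty]$, and nonnegative exponents in any order. Consequently, as $\epsilon\to0$, the shortest list with $U(\Pi)\le2/3+\epsilon$ has $\exp(\Theta(\epsilon^{-1/2}))$ schemes.
\end{theorem}
\begin{proof}
\emph{Lower bound.} Let $|\Pi|\le K$ and $N=\lceil C_0\log K\rceil$, where $C_0$ is a large absolute constant. Then \eqref{eq:gain} applies, and the probability in \eqref{eq:hoef} is less than $1/K$. So one choice of signs avoids the event in \eqref{eq:hoef} for all $\pi\in\Pi$. For this choice, \eqref{eq:phi} and \eqref{eq:hid} give
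\[
D_{L\pi}(\X_L^\pm)\le D_{L\pi}(\X_L)+o(L),\qquad\pi\in\Pi.
\]
Take $\X'_L=\X_L\cup\X_L^+$ and $\Y'_L=\X_L\cup\X_L^-$. By monotonicity and Proposition \ref{prop:1}(c), these sets are consistent with $\Pi$. Since $F_\infty(\X'_L,\Y'_L)\ge F_\infty(\X_L^+,\X_L^-)$, inequality \eqref{eq:gain} gives
\[
U(\Pi)\ge\frac23+\frac1{48(8N)^2}\ge\frac23+\frac{C_1}{\log^2K}.
\]

\emph{Upper bound.} Take $\Pi=\{(\infty,c^i):i\le K\}$ from \eqref{eq:net}, and let $\iota(\tau)=\tau$. Choosing $\ell=1$ in \eqref{eq:base} gives, for each ordered profile $c$,
\begin{equation}\label{eq:aff}
\lim_{L\to\infty}L^{-1}D_{(\infty,Lc)}(\X_L)\le\frac16+B(c,\iota).
\end{equation}
Let $\X'_L,\Y'_L$ be consistent with $\Pi$. Then $w(\Y'_L)\le D_{(\infty,Lc^1)}(\Y'_L)=O(L)$. Choose $j$ with $\|c^j-\iota\|_*\le C/\log^2K$, and apply Theorem \ref{thm:2} with $\kappa=L$, $\beta=\infty$ and $c=Lc^j$. We obtain
\begin{align*}
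\limsup_{L\to\infty}\frac{F_\infty(\X'_L,\Y'_L)}L
&\le\max_i\Big\{\frac13+B(c^j,\iota)+B(c^i,\iota)-B(c^j,c^i)\Big\}+\frac C{\log^2K}\\
&\le\frac13+B(\iota,\iota)+\frac{C_2}{\log^2K}.
\end{align*}
Since $B(\iota,\iota)=1/3$, this is the claimed bound. It applies to $\X'_L=\Y'_L=\X_L$ for every $K$. Together with \eqref{eq:23}, this proves that $F_\infty(\X_L,\X_L)/L\to2/3$.
\end{proof}

\section{A few examples}\label{sec:ex}

\subsection{The quadratic form on the same sets}

Let $Q(\X)=\E\max_{x\in\X}x^TGx/\sqrt2$, with $G$ square. Guerra's bound \cite{Gue03}, at zero temperature, is
\[
Q(\X)\le D_{(\infty,c)}(\X)-\tfrac12B(c,c)\qquad\text{for every ordered profile }c.
\]
His proof is written for the cube, but uses only that the points have unit norm. By \eqref{eq:aff}, every sequence $\X_L'$ consistent with the single scheme $(\infty,c)$ satisfies
\[
\limsup_{L\to\infty}Q(\X'_L)/L\le\tfrac16+B(c,\iota)-\tfrac12B(c,c)\le\tfrac13+\|c-\iota\|_*.
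\]
Conversely, run the greedy choice on the product with $\xi=0$, ignoring the diagonal submatrices of $G$, whose contribution then has mean zero. A block with label $\tau$ gains $\sqrt{1-\rho}\,\tau^2+o(1)$, so $\liminf Q(\X_L)/L\ge1/3$. Thus one functional certifies the quadratic maximum on $\X_L$ to any prescribed accuracy, whereas the bilinear maximum needs $\exp(\Theta(\epsilon^{-1/2}))$.

\subsection{Binary index sets}

The large ambient dimension in Section \ref{sec:lower} is not essential. On $\X_L$ we have $\prod_ji_j\le e^{L^2/6}$, so $|\X_L|\le e^{L^2/6}(1+L^2/6)^L$. All sets in the lower bound therefore have $e^{O(L^2)}$ points.

Let $n$ be a multiple of $L$ with $n/L^2\to\infty$. Replace each basis vector of each block by an independent uniform vector in $\{\pm\sqrt{L/n}\}^{n/L}$. By Hoeffding's inequality and a union bound, some such replacement changes all inner products within each set by $o(1)$. At inverse temperature $bL$, Gaussian interpolation then shows that $F$ and each fixed decoupled functional change by $o(L)$. Passing from infinite inverse temperature to $bL$ costs $O(L/b)$. So Theorem \ref{thm:3} also holds with all sets inside $\{\pm n^{-1/2}\}^n$.

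\subsection{Asymmetric Little models}

Let $\X$ and $\Y$ be the normalized cubes, with $m/n$ fixed. By Theorem \ref{thm:1}, no level of lifting satisfying \eqref{eq:ord}, used with a set-independent additive constant, improves on the partially lifted bound. This holds for both signs of $s$. For $s=1$ and $\kappa$ of order $\sqrt n$, Theorem \ref{thm:2} gives a $K$-term comparison whose error, divided by $\sqrt n$, is $O(1/\log^2K+n^{-1/20})$. Theorem \ref{thm:3} is a statement about $\X_L$, and we do not claim that the full cubes need as many functionals.

\section{Conclusion}

We have measured how far the fully lifted interpolation can be turned into an upper bound valid for arbitrary finite sets of unit vectors. With one decoupled end, ordered exponents and unit total variances, the best additive comparison is the partially lifted one. With $K$ functionals, on the sets $\X_L$, the best bound on the expected maximum has error of exact order $1/\log^2K$. No finite list of functionals with nonnegative exponents, however deep, can therefore play the role of Guerra's bound for all such sets.

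Two questions remain open here. The lower bound concerns the max form, and it would be interesting to know the corresponding count for the minmax form, where one set carries negative exponents. It would also be interesting to find the count for the Hopfield and Little models themselves.

\end{document}
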